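\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Finite Sums of Geometric Terms for Random Walks in the Quarter-plane: A Short Proof of the Necessary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study irreducible, positive recurrent, homogeneous nearest-neighbour random walks in the quarter-plane whose invariant measure is a finite linear combination of geometric terms. Chen, Boucherie and Goseling showed that every term is balanced in the interior, that the terms are pairwise-coupled, and that some coefficient is negative if there are at least two terms. We give a short proof of these three conditions. The last one follows from a single observation: if all coefficients are positive, then a suitable minimal term is subinvariant, and hence invariant. The proof also covers degenerate terms, which are supported on an axis. Contrary to a claim in the original paper, such terms can occur. We show that they do not occur if the walk can move both upwards and to the right in the interior.
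\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about homogeneous nearest-neighbour random walks in the quarter-plane that are irreducible and positive recurrent, and whose invariant measure can be written as
\begin{equation}\label{eq:sum}
m(i,j)=\sum_{(\rho,\sigma)\in\Gamma}\alpha(\rho,\sigma)\rho^i\sigma^j ,
\end{equation}
with $\Gamma\subset[0,\infty)^2$ finite and all coefficients real and non-zero.

A single term gives the product form known from Jackson networks. Sums of several terms are just as easy to compute with and describe more walks, so one would like to know which sums are possible. Chen, Boucherie and Goseling~\cite{CBG} found three necessary conditions, which together form their main result:
\begin{enumerate}
\item[(i)] each term solves the interior balance equations on its own;
\item[(ii)] $\Gamma$ is pairwise-coupled, that is, any two of its points are joined by a sequence of horizontal and vertical moves within $\Gamma$;
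\item[(iii)] if $|\Gamma|\geq2$, then some coefficient is negative.
\end{enumerate}
The hardest of these is~(iii). Its proof in~\cite{CBG} uses~(ii), three further lemmas, an auxiliary random walk, and Farkas' lemma in each of two cases.

Our \emph{contribution} is a short proof of (i)--(iii). The new step is the proof of~(iii). The net inflow of a geometric term into a boundary state is monotone in the parameters that point away from that part of the boundary. If all coefficients are positive, a suitable minimal term therefore has non-positive net inflow at every state. Since mass is conserved, this term is invariant, and so it is the whole sum. The argument uses neither~(ii) nor the degree or shape of the curve defined by the interior equations. For (i) and~(ii) we keep the ideas of~\cite{CBG}, namely linear independence and uniqueness of the invariant measure, in a shorter form. The fact that a finite subinvariant measure is invariant is classical.

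Degenerate terms, those with $\rho\sigma=0$, need no separate treatment in our proof. This matters because \cite[Theorem~2]{CBG}, which asserts that they never occur, is false as stated. We give a counterexample and prove the assertion for walks that have both an upward and a rightward step in the interior.

Sums of geometric terms are produced by the compensation approach of Adan, Wessels and Zijm~\cite{AWZ}, and Adan and Dimitriou~\cite{AD} describe a class of walks for which this approach stops after three terms. The results of~\cite{CBG} are the basis of a detection algorithm in~\cite{CBGbounds}. Infinite sums are studied, under additional assumptions, in~\cite{CBGinf}, where a negative coefficient is again found to be necessary. Dieker and Moriarty~\cite{DM} obtained a similar coupled structure for reflected Brownian motion in a wedge. We know of no earlier proof of~(iii) for finite sums by a method other than that of~\cite{CBG}.

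Section~\ref{sec:model} fixes the model. Conditions (i), (ii) and~(iii) are proved in Sections~\ref{sec:elements}, \ref{sec:structure} and~\ref{sec:signs}, respectively. Section~\ref{sec:examples} contains the counterexample, and Section~\ref{sec:conclusion} comments on the scope of the method.

\section{Model}\label{sec:model}

The model is that of~\cite{CBG}. The state space is $S=\mathbb{N}_0^2$ and the transition matrix is $P$. Only steps $(s,t)\in\{-1,0,1\}^2$ that stay in $S$ are allowed. Such a step has probability $h_s$ if both of its endpoints lie on the horizontal axis, $v_t$ if both lie on the vertical axis, and $p_{s,t}$ otherwise. The one exception is the loop at the origin, which has probability $r=1-h_1-v_1-p_{1,1}$. Thus, for $f:S\to\mathbb{R}$ and $i,j\geq1$,
\begin{align*}
(fP)(i,j)&=\sum_{s,t}f(i-s,j-t)p_{s,t},\\
(fP)(i,0)&=\sum_{s}\big[f(i-s,0)h_s+f(i-s,1)p_{s,-1}\big],\\
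(fP)(0,j)&=\sum_{t}\big[f(0,j-t)v_t+f(1,j-t)p_{-1,t}\big],\\
(fP)(0,0)&=f(0,0)r+f(1,0)h_{-1}+f(0,1)v_{-1}+f(1,1)p_{-1,-1},
\end{align*}
where $s$ and $t$ range over $\{-1,0,1\}$. We call $Df=fP-f$ the \emph{net inflow} of $f$. The balance equations read $Df=0$.

Throughout, $P$ is irreducible and positive recurrent; aperiodicity is not needed. We use one standard result \cite[Theorems 1.7.5--1.7.7]{Norris}. An irreducible chain is positive recurrent if and only if it has a non-zero invariant measure $m$ of finite mass. In that case $m$ is strictly positive, and every non-negative solution of $Df=0$ is a constant multiple of $m$.

\begin{definition}[Geometric terms]
For $\rho,\sigma\geq0$ let $g_{\rho,\sigma}(i,j)=\rho^i\sigma^j$, with $0^0=1$. This term is \emph{degenerate} if $\rho\sigma=0$. We say that $m$ is \emph{induced} by a finite set $\Gamma\subset[0,\infty)^2$ if \eqref{eq:sum} holds on $S$ with non-zero real coefficients $\alpha(\rho,\sigma)$.
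\end{definition}

Substitution gives, for all $\rho,\sigma\geq0$ and $i,j\geq0$,
\begin{equation}\label{eq:inflow}
\begin{aligned}
Dg_{\rho,\sigma}(i+1,j+1)&=Q(\rho,\sigma)\rho^i\sigma^j, &\quad
Dg_{\rho,\sigma}(i+1,0)&=H(\rho,\sigma)\rho^i,\\
Dg_{\rho,\sigma}(0,j+1)&=V(\rho,\sigma)\sigma^j, &
Dg_{\rho,\sigma}(0,0)&=Z(\rho,\sigma),
\end{aligned}
\end{equation}
with the polynomials
\begin{align*}
Q(\rho,\sigma)&=\sum_{s,t}\rho^{1-s}\sigma^{1-t}p_{s,t}-\rho\sigma,\\
H(\rho,\sigma)&=\sum_s\rho^{1-s}(h_s+\sigma p_{s,-1})-\rho,\\
V(\rho,\sigma)&=\sum_t\sigma^{1-t}(v_t+\rho p_{-1,t})-\sigma,\\
Z(\rho,\sigma)&=r-1+\rho h_{-1}+\sigma v_{-1}+\rho\sigma p_{-1,-1}.
\end{align*}
Since probabilities are non-negative, on $[0,\infty)^2$
\begin{equation}\label{eq:monotone}
H\text{ is non-decreasing in }\sigma,\quad V\text{ in }\rho,\quad\text{and }Z\text{ in both variables.}
\end{equation}
Finally, let $C=\{(\rho,\sigma)\in[0,1)^2\mid Q(\rho,\sigma)=0\}$.

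In Sections~\ref{sec:elements}--\ref{sec:signs} we assume that the invariant measure $m$ of $P$ is induced by a finite set $\Gamma$, which may contain degenerate terms.

\section{Elements in $\Gamma$}\label{sec:elements}

We begin with condition~(i) and the uniqueness of the representation, which correspond to Theorems 1 and~3 of~\cite{CBG}.

\begin{theorem}\label{thm:elements}
We have $\Gamma\subset C$. Moreover, $m$ determines $\Gamma$ and $\alpha$.
\end{theorem}

The proof rests on the usual interpolation argument for the independence of exponentials.

\begin{lemma}\label{lem:separate}
Let $f=\sum c(\rho,\sigma)g_{\rho,\sigma}$, a sum over finitely many distinct points of $[0,\infty)^2$. If $f=0$, then all coefficients vanish. If $f$ is absolutely summable, then $c(\rho,\sigma)=0$ unless $\rho,\sigma<1$.
\end{lemma}

\begin{proof}
Fix one of the points $(\rho,\sigma)$, and take a polynomial $\sum_{k,l}L_{k,l}x^ky^l$ that equals $1$ there and $0$ at the other points. Then
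\[
\sum_{k,l}L_{k,l}f(i+k,j+l)=c(\rho,\sigma)\rho^i\sigma^j\qquad\text{for all }(i,j)\in S.
\]
The left side is zero if $f$ is zero, and absolutely summable over $S$ if $f$ is. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:elements}]
As $m$ is summable, Lemma~\ref{lem:separate} gives $\Gamma\subset[0,1)^2$. By~\eqref{eq:inflow}, balance in the interior says that $\sum_\Gamma\alpha(\rho,\sigma)Q(\rho,\sigma)g_{\rho,\sigma}=0$, so $Q$ vanishes on $\Gamma$ by the same lemma. For uniqueness, apply the lemma to the difference of two representations.
\end{proof}

\section{Structure of $\Gamma$}\label{sec:structure}

A \emph{column} of $\Gamma$ is the set of all its points with a given first coordinate, and a \emph{row} is the set of all its points with a given second coordinate.

\begin{definition}[Pairwise-coupled set]
The set $\Gamma$ is \emph{pairwise-coupled} if no non-empty proper subset of $\Gamma$ is both a union of columns and a union of rows.
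\end{definition}

This is the connectivity property in~(ii). In the language of~\cite{CBG}, it says that the maximal uncoupled partition of $\Gamma$ has a single block. The next result is \cite[Theorem~4]{CBG}, with degenerate terms allowed.

\begin{theorem}\label{thm:coupled}
The set $\Gamma$ is pairwise-coupled.
\end{theorem}

We need two lemmas, both of which are used again in Section~\ref{sec:signs}. The first is the necessity part of \cite[Lemma~6]{CBG}.

\begin{lemma}\label{lem:boundary}
The sum of $\alpha H$ over any column of $\Gamma$ is zero, and so is the sum of $\alpha V$ over any row.
\end{lemma}

\begin{proof}
Let $B(\rho)$ be the sum of $\alpha H$ over the column with first coordinate $\rho$. By~\eqref{eq:inflow}, balance on the horizontal axis gives $\sum_\rho B(\rho)\rho^i=0$ for all $i\geq0$. Hence $\sum_\rho B(\rho)g_{\rho,0}=0$, and every $B(\rho)$ vanishes by Lemma~\ref{lem:separate}. Rows are treated symmetrically.
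\end{proof}

\begin{lemma}\label{lem:part}
Let $\emptyset\neq\Delta\subset\Gamma$ and $f=\sum_\Delta\alpha(\rho,\sigma)g_{\rho,\sigma}$. If $Df\leq0$ on $S$, or $Df\geq0$ on $S$, then $\Delta=\Gamma$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:elements}, $f$ is absolutely summable. Since $P$ preserves total mass, $Df$ sums to zero over $S$. Having only one sign, it vanishes. Then $|f|=|fP|\leq|f|P$, and the same reasoning gives $D|f|=0$. So $|f|$ and $|f|-f$ are non-negative solutions of the balance equations, and therefore $f=cm$ for a constant $c$. Now compare coefficients, using Lemma~\ref{lem:separate}. A point of $\Delta$ gives $c=1$, and a point of $\Gamma\setminus\Delta$ would then have coefficient zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupled}]
Let $\Delta\neq\emptyset$ be both a union of columns and a union of rows, and define $f$ as in Lemma~\ref{lem:part}. By~\eqref{eq:inflow}, Theorem~\ref{thm:elements} and Lemma~\ref{lem:boundary}, $Df$ vanishes at every state other than the origin. It therefore cannot take both signs, and $\Delta=\Gamma$.
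\end{proof}

As a consequence we obtain a corrected form of \cite[Theorem~2]{CBG}.

\begin{corollary}\label{cor:degenerate}
If $\sum_sp_{s,1}>0$ and $\sum_tp_{1,t}>0$, then $\Gamma$ contains no degenerate term.
\end{corollary}

\begin{proof}
For $\rho>0$ we have $Q(\rho,0)=\sum_s\rho^{1-s}p_{s,1}>0$, and likewise $Q(0,\sigma)>0$ for $\sigma>0$. By Theorem~\ref{thm:elements}, the only possible degenerate point of $\Gamma$ is $(0,0)$. This point would be alone in its row and in its column, so Theorem~\ref{thm:coupled} would give $\Gamma=\{(0,0)\}$. That is impossible, since $m$ is strictly positive.
\end{proof}

\section{Signs of the coefficients}\label{sec:signs}

It remains to prove condition~(iii). This is \cite[Theorem~5]{CBG}, where the restriction $|\Gamma|\geq2$ is implicit.

\begin{theorem}\label{thm:negative}
If $|\Gamma|\geq2$, then $\alpha(\rho,\sigma)<0$ for some $(\rho,\sigma)\in\Gamma$.
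\end{theorem}

\begin{proof}
Suppose that all coefficients are positive. Balance at the origin reads $\sum_\Gamma\alpha Z=0$, so $Z\leq0$ at some point of $\Gamma$. Among all such points choose $(\rho,\sigma)$ with $\rho+\sigma$ smallest. Since $Z$ is non-decreasing in both variables, $(\rho,\sigma)$ is the lowest point of its column and the leftmost point of its row.

By~\eqref{eq:monotone}, $H(\rho,\sigma)$ is then the smallest value of $H$ on that column. A combination of these values with positive weights is zero by Lemma~\ref{lem:boundary}, so $H(\rho,\sigma)\leq0$. The same argument along the row gives $V(\rho,\sigma)\leq0$. Also $Q(\rho,\sigma)=0$ by Theorem~\ref{thm:elements}. Hence \eqref{eq:inflow} shows that $Dg_{\rho,\sigma}\leq0$ on all of $S$, and Lemma~\ref{lem:part} yields $\Gamma=\{(\rho,\sigma)\}$. This contradicts $|\Gamma|\geq2$.
\end{proof}

\section{Examples}\label{sec:examples}

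Invariant measures with several non-degenerate terms are exhibited in~\cite{CBG,AD}. Our first example has degenerate terms, so the hypothesis of Corollary~\ref{cor:degenerate} cannot be dropped. The walk moves upwards only along the vertical axis; walks with this feature appear in a counting problem in \cite[Section~4.2]{ALR}.

\begin{example}\label{ex:degenerate}
Let $p_{1,0}=h_1=h_0=v_1=1/5$, $p_{0,-1}=p_{0,0}=2/5$ and $h_{-1}=v_0=r=3/5$, with all remaining probabilities zero. Every state can be reached from the origin by moving up and then right. The origin can be reached from every state by moving right, down and then left. So the walk is irreducible, and its loops make it aperiodic. Here
\begin{align*}
5Q&=\sigma(1-3\rho+2\rho\sigma), & 5H&=(1-\rho)(1-3\rho)+2\rho\sigma,\\
5V&=1-2\sigma, & 5Z&=3\rho-2 .
\end{align*}
Consider the following three terms.
\[
\begin{array}{c|r|rrrr}
(\rho,\sigma)&\alpha&5Q&5H&5V&5Z\\ \hline
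(1/2,1/2)&1&0&1/4&0&-1/2\\
(1/2,0)&1&0&-1/4&1&-1/2\\
(1/3,0)&-1&0&0&1&-1
\end{array}
\]
The polynomial $Q$ vanishes at each term. The sums of $\alpha H$ over equal $\rho$, of $\alpha V$ over equal $\sigma$, and of $\alpha Z$ over all three terms are zero. By~\eqref{eq:inflow},
\[
m(i,j)=2^{-i}2^{-j}+2^{-i}0^j-3^{-i}0^j
\]
satisfies every balance equation. It is positive and summable, so the walk is positive recurrent and $m$ is its invariant measure.
\end{example}

This walk meets all the assumptions of~\cite{CBG} and contradicts Theorem~2 of that paper. The gap is in the proof of \cite[Lemma~4]{CBG}, which deletes a degenerate term that is alone in its column and takes the remainder to be invariant. In Example~\ref{ex:degenerate}, deleting $(1/3,0)$ destroys balance at the state $(0,1)$.

The second example shows that Theorem~\ref{thm:negative} needs $|\Gamma|\geq2$.

\begin{example}
Change Example~\ref{ex:degenerate} by taking $h_{-1}=4/5$ and $h_0=0$. Then $Q$ and $V$ are unchanged, $5H=(1-\rho)(1-4\rho)+2\rho\sigma$ and $5Z=4\rho-2$. All four polynomials vanish at $(1/2,1/2)$, so the invariant measure is the single term $2^{-i}2^{-j}$.
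\end{example}

\section{Conclusion}\label{sec:conclusion}

For finite sums, the three necessary conditions of~\cite{CBG} follow from linear independence, uniqueness of the invariant measure, conservation of mass and the monotonicity~\eqref{eq:monotone}. They hold whether or not degenerate terms are present.

The proofs of Theorems~\ref{thm:elements}--\ref{thm:negative} use the transition structure only through \eqref{eq:inflow} and~\eqref{eq:monotone}, so they allow some longer jumps. For instance, let $X_{n+1}=(X_n+\xi_{n+1})^+$ coordinatewise, where the increments are independent with a common law $(p_{s,t})$ that has finite support in $\{(s,t)\in\mathbb{Z}^2\mid s,t\leq1\}$. Then \eqref{eq:inflow} holds with $Q$ given by the same formula, and $H+\rho$, $V+\sigma$ and $Z+1$ are polynomials with non-negative coefficients, which gives~\eqref{eq:monotone}. The three theorems therefore apply whenever this chain is irreducible and positive recurrent. Long jumps away from the axes, higher dimensions and infinite sums are not covered here.

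\begin{thebibliography}{9}

\bibitem{AD}
I.~J.~B.~F. Adan and I.~Dimitriou.
A finite compensation procedure for a class of two-dimensional random walks.
\emph{Indagationes Mathematicae}, 34(5):891--935, 2023.

\bibitem{ALR}
I.~J.~B.~F. Adan, J.~S.~H. van Leeuwaarden and K.~Raschel.
The compensation approach for walks with small steps in the quarter plane.
arXiv:1101.0804, 2011.

\bibitem{AWZ}
I.~J.~B.~F. Adan, J.~Wessels and W.~H.~M. Zijm.
A compensation approach for two-dimensional Markov processes.
\emph{Advances in Applied Probability}, 25(4):783--817, 1993.

\bibitem{CBG}
Y.~Chen, R.~J. Boucherie and J.~Goseling.
The invariant measure of random walks in the quarter-plane: representation in geometric terms.
\emph{Probability in the Engineering and Informational Sciences}, 29(2):233--251, 2015.
Statements are cited from the arXiv version, arXiv:1207.5335.

\bibitem{CBGinf}
Y.~Chen, R.~J. Boucherie and J.~Goseling.
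Necessary conditions for the invariant measure of a random walk to be a sum of geometric terms.
arXiv:1304.3316, 2013.

\bibitem{CBGbounds}
Y.~Chen, R.~J. Boucherie and J.~Goseling.
Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms.
arXiv:1502.07218, 2015.

\bibitem{DM}
A.~B. Dieker and J.~Moriarty.
Reflected Brownian motion in a wedge: sum-of-exponential stationary densities.
\emph{Electronic Communications in Probability}, 14:1--16, 2009.

\bibitem{Norris}
J.~R. Norris.
\emph{Markov Chains}.
Cambridge University Press, 1997.

\end{thebibliography}

\end{document}
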